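\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ein}{\epsilon_{\mathrm{in}}}

\title{\bf A Sharp Stability Threshold for\\ Divide-and-Conquer Bayesian Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Bayesian Fusion turns samples from $C$ subposteriors into samples from their product. In practice it is applied recursively on a binary tree, where each node passes its errors to its parent. Existing guarantees concern one fusion or one fixed tree, and do not say whether these errors accumulate. We prove that they do not, provided that the coalescence time exceeds $\frac12\log2$ in units of the subposterior variance. For well-conditioned log-concave subposteriors with bounded conflict, the error of divide-and-conquer Approximate Bayesian Fusion is bounded uniformly in $C$, with $O(\log C)$ particles and a number of time steps that does not depend on $C$. Small biases in the shard samples are forgotten at a polynomial rate. The threshold is sharp: below it, the discretisation error drives the total variation distance to one, even for Gaussian subposteriors and infinitely many particles. We also prove that fusing all the shards at once, with a bounded coalescence time, can require work exponential in $Cd$, where $d$ is the dimension, however often the particles are resampled.
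\end{abstract}

\section{Introduction}

When data are divided among $C$ shards, the posterior is a product of $C$ subposteriors that can be sampled separately. The fusion problem is to combine these samples. A method is useful at scale only if its accuracy survives an increase in $C$.

Simple combination rules do not have this property. Consensus Monte Carlo \citep{scott} averages the draws. If the subposteriors are skewed, its bias can stay constant while the posterior contracts. Kernel methods \citep{neiswanger} have to estimate $C$ densities and multiply the estimates.

Monte Carlo Fusion \citep{dai19} and Bayesian Fusion \citep{dai23} target the product itself, by reweighting diffusions that coalesce at a time $T$. \citet{chan} apply this construction to pairs of subposteriors along a binary tree, and report much better robustness to $C$. Approximate Bayesian Fusion (ABF), due to \citet{pagani}, computes the weights by the trapezium rule. Its authors bound the discretisation error of a single fusion. Their larger experiments use the tree, which their theory does not cover, and in one of them they observe errors travelling up the tree.

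Limit theorems and $L^p$ bounds for sequential Monte Carlo (SMC) on trees are given by \citet{lindsten} and \citet{kuntz}. These are proved by induction, with constants that depend on the tree. The worst-case constant of one fusion is exponential in the dimension $d$, so paying it at each level costs a factor $C^{O(d)}$. For SMC on a line, such losses are avoided through forgetting \citep{delmoral,whiteley}. On a fusion tree, forgetting has to compete with two further effects: each node inherits two errors, and its target is narrower than those of its children.

In this work we determine when forgetting wins. Our contributions are the following.
\begin{enumerate}
\item An error bound for divide-and-conquer ABF that is uniform in $C$ (Theorem~\ref{th:stable}). It covers the Monte Carlo error, the discretisation error and the bias of the shard samples. It holds for $T>\frac12\log2$, with a number of particles of order $\log C$.
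\item A proof that the threshold $\frac12\log2$ cannot be lowered (Theorem~\ref{th:sharp}).
\item A lower bound, exponential in $Cd$, on the work needed to fuse all the shards at once with bounded $T$ (Theorem~\ref{th:flat}). It shows that the gain from the tree is real, and that the constant in Theorem~\ref{th:stable} must be exponential in $d$.
\end{enumerate}
We assume strong log-concavity, a uniform mesh and a scalar preconditioner. The bound is uniform in $C$ when the conflict between sibling nodes is bounded. For independent random shards it is polynomial in $C$, with an exponent that does not depend on $d$.

Section~\ref{sec:bf} describes the algorithm, and Section~\ref{sec:error} bounds its error. Section~\ref{sec:limits} contains the two lower bounds, Section~\ref{sec:tuning} discusses tuning, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Bayesian Fusion}\label{sec:bf}

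\subsection{A single fusion}

The target is $f\propto\prod_{c=1}^Cf_c$, where $f_c\propto e^{-U_c}$ are densities on $\R^d$. The proposal of \citet{dai23} is the process $\theta_t=(\theta_t^{(1)},\dots,\theta_t^{(C)})$ that solves
\[
\dd\theta_t=-\frac{\Pi\theta_t}{T-t}\,\dd t+\dd W_t,\qquad (\Pi\theta)^{(c)}=\theta^{(c)}-\bar\theta,\qquad \bar\theta=\frac1C\sum_{c=1}^C\theta^{(c)}.
\]
Here $\Pi$ is an orthogonal projection. All the components equal a common value $\vartheta$ at time $T$. We write $\mathbb P_x$ and $\E_x$ for the process started at $x$, and use two facts from \citet{dai23}.
\begin{itemize}
\item Given $\theta_s$, the state $\theta_t$ is Gaussian, with mean $\theta_s-\frac{t-s}{T-s}\Pi\theta_s$ and covariance at most $(t-s)I$.
\item Under $\mathbb P_x$ we have $\vartheta\sim\mathcal N(\bar x,TI/C)$. Given $\vartheta$, the components are independent Brownian bridges.
\end{itemize}
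A path receives the weight $\rho_0(\theta_0)e^{-\mathcal I}$, where $\rho_0(x)=\exp\{-\|\Pi x\|^2/(2T)\}$ and
\[
\mathcal I=\int_0^TV(\theta_t)\,\dd t,\qquad V(\theta)=\sum_{c=1}^C\phi^{(c)}(\theta^{(c)}),\qquad \phi^{(c)}=\tfrac12\|\nabla U_c\|^2-\tfrac12\operatorname{tr}\nabla^2U_c.
\]

ABF replaces $\mathcal I$ by its trapezium approximation $\mathcal I_J$ on the mesh $t_j=jT/J$. It propagates $N$ particles independently and updates their weights after each step. Multinomial resampling is permitted at $R$ mesh times fixed in advance, where $0\le R\le J$. Whether it takes place at such a time may depend on the past in any way, for example through the effective sample size.

\subsection{The divide-and-conquer tree}

Let $C=2^H$ with $H\ge1$, and place the shards at the leaves of a complete binary tree. For a node $v$ with $n_v$ shards below it, let $U_v$ be the sum of their potentials $U_c$.

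A leaf returns the empirical measure of its $N$ draws. Suppose that the children of a node $v$ have $n$ shards each, and return the weighted empirical measures $\mu_1$ and $\mu_2$. Following \citet[Section~5]{pagani}, the node draws $N$ independent pairs from the law proportional to $\rho_0\,(\mu_1\otimes\mu_2)$ by rejection sampling. It then runs ABF for the two potentials of its children, and returns the weighted endpoints. We write its coalescence time as $T_v/n$, which is equivalent to using the time $T_v$ and the preconditioner $I/n$. The output of the root is denoted by $f^N$.

\section{Controlling the error on the tree}\label{sec:error}

We work under four assumptions.

\begin{assumption}[Regularity]\label{as:reg}
For every $c$, $I\preceq\nabla^2U_c\preceq\kappa I$, and $\nabla^2U_c$ is $\kappa$-Lipschitz in operator norm.
\end{assumption}

The lower bound fixes the units. A child with $n$ shards has covariance at most $I/n$, so $T_v$ is measured relative to this variance. Let $m_v$ be the minimiser of $U_v$. The algorithm does not need to know it.

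\begin{assumption}[Bounded conflict]\label{as:conflict}
Any two siblings $v,v'$ with $n$ shards each satisfy $n\|m_v-m_{v'}\|^2\le\lambda$.
\end{assumption}

This is the analogue, at each node, of the condition $\mathrm{SH}(\lambda)$ of \citet{dai23}.

\begin{assumption}[Coalescence times]\label{as:time}
Every $T_v$ lies in a fixed interval $[T_-,T_+]$ with $T_->\frac12\log2$. It may be chosen after seeing the inputs of the node.
\end{assumption}

\begin{assumption}[Shard samples]\label{as:leaves}
The $N$ draws of shard $c$ are independent, with a common law within total variation distance $\ein$ of $f_c$.
\end{assumption}

Put $q=\sqrt2\,e^{-T_-}<1$. In this section and in Appendix~\ref{app:upper}, $B$ and $c_0$ denote positive constants that depend only on $\kappa$, $T_-$ and $T_+$, and $M$ denotes a number of the form $e^{B(d+\lambda)}$. Their values may change from line to line.

Each node has local coordinates $z=\sqrt{n_v}\,(\theta-m_v)$. In these coordinates let $F_v(z)=\exp\{U_v(m_v)-U_v(\theta)\}$ and $\phi_v=\operatorname{tr}\nabla^2F_v/(2F_v)$. Define the Feynman--Kac semigroup
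\[
K^v_tw(z)=\E\Big[e^{-\int_0^t\phi_v(z+W_s)\,\dd s}\,w(z+W_t)\Big].
\]
It has a symmetric kernel $k^v_t$, and acts on measures by $K_t^v\mu=\int k_t^v(x,\cdot)\,\mu(\dd x)$. The same semigroup underlies quasi-stationary Monte Carlo \citep{pollock}.

With exact weights and infinitely many particles, a node would return the normalised version of the measure
\begin{equation}\label{eq:gamma}
\gamma(h)=\int\rho_0(x)\,\E_x\big[e^{-\mathcal I}h(\vartheta)\big]\,(\mu_1\otimes\mu_2)(\dd x).
\end{equation}
Its density is proportional to the product of the two inputs, each smoothed by its own semigroup (Lemma~\ref{lem:product}). This explains the threshold. Suppose that both inputs have a Lipschitz error in their log densities. Smoothing multiplies its slope by at most $e^{-T_-}$, the product adds the two errors, and the change to the coordinates of the parent divides the slope by $\sqrt2$. The overall factor is $q$.

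Particle errors do not have this form, so we keep track of two kinds of error. Let $\beta=\kappa dT_+/2+2$ and $S=8(4\pi)^{d/2}e^{\beta+1}$.

\begin{definition}[Closeness]\label{def:close}
A probability measure $\mu$, written in the local coordinates of $v$, is $(a,\delta)$-close at $v$ if there are $s\in(0,S]$ and an $a$-Lipschitz function $g$ with $g(0)=0$ such that
\[
\|sK^v_{T_-}\mu-F_ve^g\|_{L^2}\le\delta .
\]
\end{definition}

The key step is that one fusion converts most of the additive error $\delta$ into an error of the first kind. The conversion costs a large constant, but this constant does not compound along the tree.

\begin{proposition}[Contraction]\label{prop:step}
Under Assumptions~\ref{as:reg}--\ref{as:time}, there is an $M$ with the following property. Let both inputs of $v$ be $(a,\delta)$-close at their nodes, with $a\le1$ and $\delta\le1/M$. Let $\hat\gamma$ be a non-zero finite measure such that
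\[
|\hat\gamma(1)-\gamma(1)|+\|K^v_{T_-}(\hat\gamma-\gamma)\|_{L^2}\le\epsilon\le1/M .
\]
Then $\hat\gamma/\hat\gamma(1)$ is $(qa+M\delta,\;q\delta+M\epsilon)$-close at $v$.
\end{proposition}
\begin{proof}See Section~\ref{sec:pf-step}.\end{proof}

The recursion is triangular, with $q$ on the diagonal. Iterating it gives our main result.

\begin{theorem}[Stability]\label{th:stable}
Let Assumptions~\ref{as:reg}--\ref{as:leaves} hold. There is a constant $B=B(\kappa,T_-,T_+)$ such that the following is true with $M=e^{B(d+\lambda)}$. Let $p\in(0,1)$, and suppose that
\[
N\ge M(R+1)\log(C/p),\qquad J\ge M,\qquad \ein\le1/M .
\]
Then for each measurable $h$ with $|h|\le1$, with probability at least $1-p$,
\[
|f^N(h)-f(h)|\le M\left(\sqrt{\frac{(R+1)\log(2/p)}{N}}+\frac1{\sqrt J}+\ein\,\frac{\log C}{C^{\alpha}}\right),
\]
where $\alpha=T_-/\log2-1/2>0$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-stable}.\end{proof}

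The first two terms are of the size that one expects from a single fusion of two shards, although $C-1$ fusions contribute to them. The third term shows that the tree corrects a small bias in the shard samplers, even if all of them err in the same direction.

Each level of the tree evaluates the derivatives of each $U_c$ at $O(NJ)$ points. With $d$, $\lambda$, $p$ and the accuracy fixed, the whole tree therefore needs $O(\log^2C)$ evaluations per shard.

\begin{remark}
Suppose that, for some $\theta_\star$, the vectors $\nabla U_c(\theta_\star)$ are independent, centred and sub-Gaussian with a fixed variance proxy. Since $\|m_v-\theta_\star\|\le\|\nabla U_v(\theta_\star)\|/n_v$, a union bound over the nodes gives $\lambda=O(d+\log C)$ with high probability. Then $M=e^{O(d)}C^{O(1)}$.
\end{remark}

\begin{remark}
The proof uses only that resampling is unbiased and that the ancestors are conditionally independent. It therefore applies to stratified resampling, and to residual resampling with a multinomial remainder.
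\end{remark}

\section{Lower bounds}\label{sec:limits}

\subsection{The threshold is sharp}

By ABF with infinitely many particles we mean that every node returns the normalised version of \eqref{eq:gamma}, with $\mathcal I_J$ in place of $\mathcal I$.

\begin{theorem}[Instability]\label{th:sharp}
Let $\kappa>1$, $\lambda>0$ and $0<T<\frac12\log2$. There are Gaussian densities $f_1,f_2,\dots$ on $\R$, satisfying Assumptions~\ref{as:reg} and~\ref{as:conflict}, with the following property. Run divide-and-conquer ABF on the first $C$ of them, with exact inputs, infinitely many particles, $T_v=T$ and any fixed $J$. Then the total variation distance between its output and $f$ tends to one as $C\to\infty$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-sharp}.\end{proof}

\subsection{Fusion without the tree}

A single importance sampling step needs exponentially many particles in high dimension \citep{bickel}. This does not settle the cost of ABF, which can resample arbitrarily often. For related particle methods, \citet{nemec} and \citet{surace} give heuristic and numerical evidence that resampling does not remove the difficulty. The next result limits how far resampling can move the particles from their proposal. The time scale $(\log N/L^2)^{1/3}$ in its proof is familiar from travelling-wave models of adaptation, which go back to \citet{tsimring}.

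\begin{proposition}[Effect of resampling]\label{prop:speed}
Consider a single fusion in which $V$ is any $L$-Lipschitz function. Let the initial particles $x_1,\dots,x_N$ and their weights be arbitrary, and permit resampling at every mesh time. If $\ell\ge\log(2NJ)$, then for all Borel sets $A_0,\dots,A_J$,
\begin{multline*}
\Pr(\text{for some $j$, a particle lies in $A_j$ at time $t_j$})\\
\le e^{-\ell}+e^{4\ell+10T(L\ell)^{2/3}}\sum_{i=1}^N\sum_{j=0}^J\mathbb P_{x_i}(\theta_{t_j}\in A_j).
\end{multline*}
\end{proposition}
\begin{proof}See Section~\ref{sec:pf-speed}.\end{proof}

Without weights, $\vartheta$ is an average of the shard draws plus Gaussian noise. For skewed subposteriors this average misses the posterior, and Proposition~\ref{prop:speed} shows that the particles miss it too.

\begin{theorem}[Cost of a single fusion]\label{th:flat}
For each $\kappa>1$ there is a constant $c_1>0$ such that, for all $C\ge2$ and $d\ge1$, there are identical subposteriors satisfying Assumption~\ref{as:reg} and a half-space $A$ with the following property. Let $T>0$ and
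\[
\ell=\frac{c_1\,Cd}{(1+T)^{7/2}} .
\]
Fuse all the shards at once, with any resampling schedule. Let the initial particles be selected and weighted in any way from $N'$ candidates, each with law $f_1\otimes\dots\otimes f_C$. If $\max(2NJ,N')\le e^\ell$, then $f(A)\ge1-e^{-\ell}$, but with probability at least $1-2e^{-\ell}$ no output particle lies in $A$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-flat}.\end{proof}

These subposteriors have $\lambda=0$. For fixed $d$ and $T>\frac12\log2$, the tree fuses them with nearly linear work in $C$, whereas a single fusion needs exponential work. For $C=2$ the two algorithms coincide, with $N'=N^2$, so the factor $e^{Bd}$ in Theorem~\ref{th:stable} cannot be made subexponential.

Theorem~\ref{th:flat} says nothing once $T$ exceeds $(Cd)^{2/7}$. In particular, it does not cover the choice of $T$ of order $\sqrt C$ that \citet{dai23} recommend for large $C$.

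\section{Tuning the coalescence time}\label{sec:tuning}

\citet{pagani} choose $T$ so that the rejection sampler accepts with a target probability $a_0$. For two standard Gaussian inputs this probability is $(1+1/T)^{-d/2}$. The condition $T>\frac12\log2$ then becomes
\[
a_0>(1+2/\log2)^{-d/2}\approx0.507^{\,d}.
\]
Their value $a_0=0.01$ meets it for $d\ge7$, but not for $d\le6$. The acceptance rate alone therefore does not ensure stability. On deep trees, our results suggest imposing a lower limit on $T$ as well.

\section{Conclusion}\label{sec:concl}

Divide-and-conquer fusion undergoes a transition at $T=\frac12\log2$. Above it, each fusion removes error faster than the tree amplifies it, and the number of shards has almost no effect on the accuracy. Below it, a fixed mesh can fail completely on a deep tree. For bounded $T$, the cost remains exponential in the dimension.

Two questions remain. The first is whether the tree recovers from the complete failure of a few nodes, which could remove the factor $\log C$ and allow Assumption~\ref{as:conflict} to hold only on average. The second is whether stability extends to the empirical preconditioners, adaptive meshes and systematic resampling used in practice.

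\appendix

\section{Proofs from Section~\ref{sec:error}}\label{app:upper}

\subsection{Technical lemmas}

Fix a node $v$, and omit it from the notation. In local coordinates, $U=-\log F$ satisfies the bounds of Assumption~\ref{as:reg}, with $U(0)=0$ and $\nabla U(0)=0$. Hence
\begin{equation}\label{eq:basic}
e^{-\kappa\|z\|^2/2}\le F(z)\le e^{-\|z\|^2/2},\qquad \phi(z)\ge\tfrac12\|z\|^2-\tfrac12\kappa d .
\end{equation}

If $v$ is not a leaf, we index its children by $i=1,2$, and let $n$ be the number of shards in each. The local coordinates of child $i$ are $z/\sqrt2+\xi_i$, where $\xi_i=\sqrt n\,(m_v-m_i)$. At $m_1$ the gradient of $U_v$ equals that of the second child, so its norm is at most $\kappa n\|m_1-m_2\|$, and likewise at $m_2$. Since $U_v$ is $2n$-strongly convex, it follows that $\|\xi_i\|\le\kappa\sqrt\lambda/2$.

The first lemma combines the ground-state transform with the standard gradient bound for Langevin semigroups \citep{bgl}.

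\begin{lemma}\label{lem:tilt}
The operator $K_t$ is a contraction of $L^2$. If $g(0)=0$, $\Lip(g)\le2$ and $0\le t\le T_+$, then $K_t(Fe^g)=Fe^{g'}$, where $\Lip(g')\le e^{-t}\Lip(g)$ and $|g'(0)|\le\beta$.
\end{lemma}

\begin{proof}
Let $P_t$ be the semigroup of $\dd X_t=-\nabla U(X_t)\,\dd t+\dd W_t$. Girsanov's theorem and It\^o's formula give $K_t(Fw)=FP_tw$. The measure $F^2\,\dd z$ is invariant for $P_t$, so $P_t$ contracts $L^2(F^2\dd z)$. This proves the first claim.

Two solutions driven by the same Brownian motion satisfy $\|X_t-X'_t\|\le e^{-t}\|X_0-X_0'\|$. Therefore $g'=\log P_te^g$ has the stated Lipschitz constant. By \eqref{eq:basic},
\[
P_te^{\pm g}(0)=K_t(Fe^{\pm g})(0)\le e^{\kappa dt/2}\sup_z e^{-\|z\|^2/2+2\|z\|}\le e^\beta .
\]
Since $P_te^g\cdot P_te^{-g}\ge1$, we obtain $|g'(0)|\le\beta$.
\end{proof}

\begin{lemma}\label{lem:compact}
We have $\sup_x\|k_{T_-}(x,\cdot)\|_{L^2}\le M$. Moreover, for each $r\in L^1$ and $\eta\in(0,1)$ there is a function $b$, vanishing when $\|z\|^2>B(d+\lambda+\log(1/\eta))$, such that
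\[
\|K_{T_-}r-b\|_{L^2}\le\eta\|r\|_{L^1},\qquad \|b\|_\infty+\Lip(b)\le(M/\eta)\|r\|_{L^1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and Mehler's formula for the potential $\|z\|^2/2$ \citep{simon},
\[
k_t(x,z)\le\frac{e^{\kappa dt/2}}{(2\pi\sinh t)^{d/2}}\exp\Big\{-\frac{(\|x\|^2+\|z\|^2)\cosh t-2x^\top z}{2\sinh t}\Big\}.
\]
The exponent is at most $-\frac12\tanh(t)\|z\|^2$. Thus $k_t(x,z)\le Me^{-c_0\|z\|^2}$ for $t\in\{T_-/2,T_-\}$, which proves the first claim.

We may assume that $\|r\|_{L^1}=1$. Put $w_0=K_{T_-/2}r$ and $w=K_{T_-/2}w_0$. Both are bounded in absolute value by $Me^{-c_0\|z\|^2}$. By the Feynman--Kac formula, $K_t=e^{-t\mathcal H}$, where $\mathcal H$ is the self-adjoint operator with quadratic form $\frac12\|\nabla w\|_{L^2}^2+\int\phi w^2$. It is non-negative by Lemma~\ref{lem:tilt}. The spectral theorem and \eqref{eq:basic} give
\[
\tfrac12\|\nabla w\|_{L^2}^2\le\langle w,\mathcal Hw\rangle+\tfrac12\kappa d\|w\|_{L^2}^2\le\big(T_-^{-1}+\tfrac12\kappa d\big)\|w_0\|_{L^2}^2\le M .
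\]

Let $w_\sigma$ be the convolution of $w$ with $\mathcal N(0,\sigma^2I)$. Then $\|w_\sigma\|_\infty\le M$ and $\Lip(w_\sigma)\le M/\sigma$. By Plancherel's identity, $\|w-w_\sigma\|_{L^2}\le\sigma\|\nabla w\|_{L^2}$. Let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$, equal to one for $\|z\|\le\varrho$ and to zero for $\|z\|\ge\varrho+1$. For $b=\chi w_\sigma$,
\[
\|w-b\|_{L^2}\le\|(1-\chi)w\|_{L^2}+\|w-w_\sigma\|_{L^2}\le Me^{-c_0\varrho^2/2}+M\sigma .
\]
It remains to take $\sigma=\eta/(2M)$ and $\varrho^2=(2/c_0)\log(2M/\eta)$.
\end{proof}

\begin{lemma}\label{lem:product}
There is a number $M_1$ of the form $e^{B(d+\lambda)}$ with the following property. If both inputs are $(a,\delta)$-close with $a,\delta\le1$, then for some $s\in(0,M_1]$ the measure $s\gamma$ has density $Fe^g+r$, where
\[
g(0)=0,\qquad\Lip(g)\le\sqrt2\,a,\qquad\|r\|_{L^1}\le M_1\delta .
\]
\end{lemma}

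\begin{proof}
Rescaling space by $\sqrt n$ and time by $n$ leaves the weights unchanged, and makes the coalescence time $T=T_v$. For $x=(x_1,x_2)$, completing the square gives
\[
\rho_0(x)\,\mathcal N(y;\bar x,TI/2)=(4\pi T)^{d/2}\,\mathcal N(y;x_1,TI)\,\mathcal N(y;x_2,TI).
\]
Given $\vartheta=y$, the two components are independent Brownian bridges. The kernel $k_T^i$ is the Gaussian transition density times the expected weight of such a bridge. In the coordinates of $v$, the density of $\gamma$ is therefore
\begin{equation}\label{eq:product}
(2\pi T)^{d/2}\prod_{i=1}^2(K^i_T\mu_i)(z/\sqrt2+\xi_i).
\end{equation}

Apply $K^i_{T-T_-}$ to the function in Definition~\ref{def:close}. By Lemma~\ref{lem:tilt},
\[
s_iK_T^i\mu_i=F_ie^{g_i}+r_i,\qquad s_i\le S,\quad\Lip(g_i)\le a,\quad|g_i(0)|\le\beta,\quad\|r_i\|_{L^2}\le\delta .
\]
The product of the two main terms, evaluated as in \eqref{eq:product}, is $\zeta F(z)e^{g(z)}$. Here $g(0)=0$, $\Lip(g)\le2a/\sqrt2$, and
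\[
\zeta=\prod_{i=1}^2F_i(\xi_i)e^{g_i(\xi_i)}\ge1/M
\]
by \eqref{eq:basic} and the bound on $\xi_i$. Since $\|F_ie^{g_i}\|_{L^2}\le M$, the Cauchy--Schwarz inequality bounds the $L^1$ norm of the other three products by $M\delta$. Take $s=s_1s_2/(\zeta(2\pi T)^{d/2})$.
\end{proof}

We now define the unnormalised output $\hat\gamma$ of a node. Give each accepted pair the initial weight $(\mu_1\otimes\mu_2)(\rho_0)\le1$. Multiply it by the incremental trapezium weights, and replace all the weights by their average at each resampling. With final weights $w_i$ and endpoints $\vartheta_i$, put $\hat\gamma(h)=N^{-1}\sum_iw_ih(\vartheta_i)$. The node returns $\hat\gamma/\hat\gamma(1)$.

\begin{lemma}\label{lem:local}
Let $h$ be measurable with values in the unit ball of a separable Hilbert space, and let $p\in(0,1)$. Conditionally on any inputs and on $T_v$, with probability at least $1-p$,
\[
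\|\hat\gamma(h)-\gamma(h)\|\le M\Big(\sqrt{(R+1)\log(2/p)/N}+J^{-1/2}\Big).
\]
\end{lemma}

\begin{proof}
Rescale as in Lemma~\ref{lem:product}, with the origin at $m_v$, and put $D=d+\lambda$. The potential of a pair is $V(x)=\sum_i\phi_i(x_i+\xi_i)$. By Assumption~\ref{as:reg} and \eqref{eq:basic}, we have $V\ge-\kappa d$ and
\[
V(x)\ge\tfrac14\|x\|^2-BD,\qquad|V(x)-V(x')|\le B(D+\|x\|+\|x'\|)\|x-x'\| .
\]
Let $\gamma_J$ be the measure \eqref{eq:gamma} with $\mathcal I_J$ in place of $\mathcal I$.

\medskip\noindent\textbf{Discretisation error.}
We adapt the strong error argument of \citet{pagani} so that it is uniform in the starting point. Under $\mathbb P_x$, the state $\theta_t$ has $L^4$ norm at most $B(\|x\|+\sqrt d)$. Its increments over times up to $T/J$ have $L^4$ norm at most $B(\|x\|+\sqrt d)J^{-1/2}$. Hence
\[
\big(\E_x|\mathcal I-\mathcal I_J|^2\big)^{1/2}\le B(D+\|x\|)^2J^{-1/2}.
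\]

Both $\mathcal I$ and $\mathcal I_J$ integrate $V(\theta_t)$ against a positive measure of mass $T$ that gives mass at least $T/2$ to $[0,T/2]$. By Jensen's inequality on that interval,
\[
\E_xe^{-2\mathcal I}+\E_xe^{-2\mathcal I_J}\le M\sup_{t\le T/2}\E_xe^{-T\|\theta_t\|^2/4}\le Me^{-c_0\|x\|^2}.
\]
The last step holds because, for $t\le T/2$, the Gaussian vector $\theta_t$ has covariance at most $TI$ and a mean of norm at least $\|x\|/2$. Now
\[
|e^{-\mathcal I}-e^{-\mathcal I_J}|\le(e^{-\mathcal I}+e^{-\mathcal I_J})\,|\mathcal I-\mathcal I_J| .
\]
The Cauchy--Schwarz inequality gives $\sup_x\E_x|e^{-\mathcal I}-e^{-\mathcal I_J}|\le MJ^{-1/2}$. Thus $\|\gamma_J(h)-\gamma(h)\|\le MJ^{-1/2}$.

\medskip\noindent\textbf{Monte Carlo error.}
For a mesh time $t$, let $Q_t(x)$ be the expectation, given $\theta_t=x$, of $h(\vartheta)$ times the trapezium weight of $[t,T]$. Then $\|Q_t\|\le e^{\kappa d(T-t)}$, and the weights at time $t$ are at most $e^{\kappa dt}$. Both propagation and resampling preserve the conditional expectation of $N^{-1}\sum_iw_iQ_t(\theta_{t,i})$.

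The permitted resampling times divide $[0,T]$ into at most $R+1$ intervals. Reveal, one at a time and in chronological order, the initial pairs, the paths on each interval, and the ancestors at each resampling. This gives a martingale from $\gamma_J(h)$ to $\hat\gamma(h)$. It has at most $2N(R+1)$ increments, each of norm at most $2e^{\kappa dT}/N$.

By \citet[Theorem~3.5]{pinelis}, a Hilbert-space martingale with $m$ increments of norm at most $u$ moves a distance $y$ or more with probability at most $2\exp\{-y^2/(2mu^2)\}$. This proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step} (Contraction)}\label{sec:pf-step}

Take $s$, $g$ and $r$ from Lemma~\ref{lem:product}, and write $K=K_{T_-}$. By Lemma~\ref{lem:tilt}, $K(Fe^g)=Fe^{g'}$ with $\Lip(g')\le qa$ and $|g'(0)|\le\beta$. Apply Lemma~\ref{lem:compact} to $r$, with $\eta=q/(M_1e^{\beta+1})$. Then
\begin{equation}\label{eq:split}
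sK\hat\gamma=Fe^{g'}+b+r',\qquad\|r'\|_{L^2}\le\eta M_1\delta+M_1\epsilon .
\end{equation}

Since $\log(1/\eta)\le B(d+\lambda)$, the function $b$ vanishes outside a ball about the origin of squared radius $B(d+\lambda)$, and $\|b\|_\infty+\Lip(b)\le M\delta$. On that ball, $1/(Fe^{g'})$ and its Lipschitz constant are at most $M$. The function $w=b/(Fe^{g'})$ therefore satisfies
\[
\|w\|_\infty+\Lip(w)\le M_2\delta
\]
on $\R^d$, for some $M_2$ of the form $e^{B(d+\lambda)}$. Choose the constant $M$ of the proposition larger than $2M_2$ and $M_1e^{\beta+1}$. Then $|w|\le1/2$, and $Fe^{g'}+b=Fe^{g''}$, where $g''=g'+\log(1+w)$ satisfies
\[
\Lip(g'')\le qa+2M_2\delta,\qquad|g''(0)|\le\beta+1 .
\]

Divide \eqref{eq:split} by $e^{g''(0)}$. The remainder then has norm at most $q\delta+M\epsilon$. The scale factor in front of $K(\hat\gamma/\hat\gamma(1))$ is $s\hat\gamma(1)e^{-g''(0)}$. It is at most $S$, because
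\[
s\hat\gamma(1)\le\int e^{-\|z\|^2/2+\sqrt2\|z\|}\,\dd z+M_1\delta+M_1\epsilon\le e^2(4\pi)^{d/2}+2\le8(4\pi)^{d/2}.
\]
This verifies Definition~\ref{def:close}, with the function $g''-g''(0)$.\qed

\subsection{Proof of Theorem~\ref{th:stable} (Stability)}\label{sec:pf-stable}

The root has depth $0$ and the leaves have depth $H$. Allow each node at depth $j$ the failure probability $4^{-j}p/2$. These probabilities sum to at most $p$. Put
\[
\epsilon_j=M\left(\sqrt{\frac{(R+1)(j+\log(2/p))}{N}}+\frac1{\sqrt J}+\ein\mathbf 1_{\{j=H\}}\right).
\]
For a suitable $M$, the following three statements hold simultaneously with probability at least $1-p$.

\begin{itemize}
\item At each node of depth $0<j<H$, we have $|\hat\gamma(1)-\gamma(1)|+\|K_{T_-}(\hat\gamma-\gamma)\|_{L^2}\le\epsilon_j$. This is Lemma~\ref{lem:local} for the function $z\mapsto(1,k_{T_-}(z,\cdot))\in\R\oplus L^2$, whose norm is at most $M$ by Lemma~\ref{lem:compact}.
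\item At the root, $|\hat\gamma(1)-\gamma(1)|+|\hat\gamma(h)-\gamma(h)|\le\epsilon_0$. This is Lemma~\ref{lem:local} for the function $(1,h)$.
\item Each leaf is $(0,\epsilon_H)$-close. Take $g=0$ and $s=\int F\le S$, so that $sK_{T_-}f_c=F$. Replacing $f_c$ by the law of the draws changes this function by at most $M\ein$ in $L^2$. The further change due to sampling is bounded by the inequality of Pinelis.
\end{itemize}

With the constant of Proposition~\ref{prop:step}, define $a_H=0$, $\delta_H=\epsilon_H$ and
\[
a_j=qa_{j+1}+M\delta_{j+1},\qquad\delta_j=q\delta_{j+1}+M\epsilon_j .
\]
Solving this recursion, and enlarging $M$, gives
\begin{equation}\label{eq:solved}
a_j+\delta_j\le M\sum_{i=j}^H(1+i-j)\,q^{i-j}\epsilon_i .
\end{equation}
The right-hand side is at most $M(1-q)^{-2}\max_i\epsilon_i$, whatever the depth of the tree. If $B$ in the theorem is large enough, the conditions on $N$, $J$ and $\ein$ therefore make every $a_j$, $\delta_j$ and $\epsilon_j$ small enough for Proposition~\ref{prop:step}. By induction from the leaves, every output at depth $j\ge1$ is $(a_j,\delta_j)$-close.

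Finally, apply Lemma~\ref{lem:product} at the root. Since $|e^{g(z)}-1|\le\sqrt2\,a_1\|z\|e^{\sqrt2\|z\|}$,
\[
\Big|s\hat\gamma(h)-\int Fh\Big|+\Big|s\hat\gamma(1)-\int F\Big|\le M(a_1+\delta_1+\epsilon_0).
\]
As $|f^N(h)|\le1$, the error $|f^N(h)-f(h)|$ is at most the left-hand side divided by $\int F\ge(2\pi/\kappa)^{d/2}$. Now substitute \eqref{eq:solved}. The theorem follows from $\sum_i(1+i)^{3/2}q^i<\infty$ and $q^H=C^{-\alpha}$.\qed

\section{Proofs from Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{th:sharp} (Instability)}\label{sec:pf-sharp}

The factorisation \eqref{eq:product} remains true for the trapezium weights, with each semigroup replaced by its discretisation. For a standard Gaussian subposterior, one step of length $\Delta$ has a kernel proportional to
\[
e^{-\Delta x^2/4-(x-y)^2/(2\Delta)-\Delta y^2/4}=\exp\Big\{-\frac{\omega\,[(x^2+y^2)\cosh\psi-2xy]}{2\sinh\psi}\Big\},
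\]
where $\omega=\sqrt{1+\Delta^2/4}$ and $\psi=2\operatorname{arsinh}(\Delta/2)\le\Delta$. This is a Mehler kernel, so $J$ steps replace $\psi$ by $\Psi=J\psi$. A Gaussian integral shows that they map $e^{-Px^2/2+bx}$ to a multiple of $e^{-P'y^2/2+b'y}$, where
\begin{equation}\label{eq:gauss}
P'=\omega\,\frac{P+\omega\tanh\Psi}{\omega+P\tanh\Psi},\qquad b'=\frac{b}{\cosh\Psi+(P/\omega)\sinh\Psi}.
\end{equation}
Let $G(\Delta)$ be the value of $P'$ when $P=1$. For $\omega>1$ it is strictly increasing in both $\omega$ and $\tanh\Psi$, and hence in $\Delta$.

Choose $\kappa'\in(1,\kappa]$ such that $\sigma=(1+\kappa')/2$ satisfies $\sigma T<\frac12\log2$. Let the shards alternate between $\mathcal N(m,1)$ and $\mathcal N(-m/\kappa',1/\kappa')$, where $m=\sqrt\lambda/2$. A node with $n\ge2$ shards has the target $\mathcal N(0,1/(n\sigma))$, so Assumptions~\ref{as:reg} and~\ref{as:conflict} hold.

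At the first level, smoothing preserves the two means, and changes the precisions to $G(T/J)$ and $\kappa'G(\kappa'T/J)$. The output is Gaussian, and the linear coefficient of its log density is
\[
m\,\{G(T/J)-G(\kappa'T/J)\}\ne0 .
\]

At each higher level the two inputs are equal. In the coordinates $\sqrt{n\sigma}\,\theta$, a fusion maps $(P,b)$ to $(P',\sqrt2\,b')$, with $\Delta=\sigma T/J$. By \eqref{eq:gauss},
\[
|P'-\omega|\le(1-\tanh\Psi)\,|P-\omega| ,
\]
so $P\to\omega$ along the tree. The factor multiplying $b$ is positive, and converges to $\sqrt2\,e^{-\Psi}\ge\sqrt2\,e^{-\sigma T}>1$. Thus the output $\mathcal N(b/P,1/P)$ has bounded variance and a diverging mean, while the target is $\mathcal N(0,1)$.\qed

\subsection{Proof of Proposition~\ref{prop:speed} (Effect of resampling)}\label{sec:pf-speed}

Put $\tau=(\ell/(32L^2))^{1/3}$ and $\eta=\ell/(2\tau)$. Call the first resampling an \emph{opening}. A later resampling is \emph{inner} if it occurs at most $\tau$ after the latest opening, and is an opening otherwise. There are at most $1+T/\tau$ openings.

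A \emph{family} consists of the descendants of one of the $N$ particles present just after the latest opening. Before the first opening, each particle is its own family. Let $n_i$ be the size of the family of particle $i$, and let $w_i$ be its weight. We charge $2\log N$ for an opening. For an inner resampling we charge the largest value of $\log(w_i/w_{i'})$ over pairs in the same family. Let $Y$ be the sum of the charges so far.

\medskip\noindent\textbf{A supermartingale.}
Fix an event concerning the path of the coalescing diffusion. Let $p_i$ be its conditional probability, under the law of that diffusion, given the ancestral path of particle $i$. We claim that
\[
X=e^{-Y}\sum_{i=1}^N\frac{p_i}{n_i}
\]
is a supermartingale. Propagation preserves the conditional mean of each $p_i$. At a resampling, let $\nu_i$ be the number of offspring of particle $i$. At an opening, the new sum is $\sum_i\nu_ip_i\le N^2\sum_ip_i/n_i$, and the charge compensates for the factor $N^2$.

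At an inner resampling with charge $y$, a family $\mathcal F$ contributes $\sum_{i\in\mathcal F}p_i\nu_i/\nu_{\mathcal F}$ to the new sum, where $\nu_{\mathcal F}=\sum_{i\in\mathcal F}\nu_i$ and $0/0=0$. Given $\nu_{\mathcal F}$, the counts within the family are multinomial. Hence
\[
\E\Big[\frac{\nu_i}{\nu_{\mathcal F}}\Big]\le\frac{w_i}{\sum_{i'\in\mathcal F}w_{i'}}\le\frac{e^y}{n_i},
\]
which proves the claim.

\medskip\noindent\textbf{Controlling the charges.}
Suppose that the particles have just been propagated to $t_j$, and that the latest opening took place at $t_k\ge t_j-\tau$. We say that there is a \emph{violation} if the path of some particle satisfies
\begin{equation}\label{eq:violation}
\big|V(\theta_{t_j})-\E[V(\theta_{t_j})\mid\theta_{t_k}]\big|>\eta ,
\end{equation}
where the expectation refers to the unweighted diffusion. Members of a family share the value of $\theta_{t_k}$. Until a violation occurs, their potentials therefore differ by at most $2\eta$. The charge of an inner resampling is then at most $2\eta$ times the time since the previous resampling. The inner charges since the opening thus sum to at most $2\eta\tau=\ell$.

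Fix $k<j$, and condition on the system just after an opening at $t_k$. Restart $X$ there with $Y=0$, for the event \eqref{eq:violation}. By Gaussian concentration, each $p_i$ is initially at most $2e^{-\eta^2/(2L^2\tau)}=2e^{-4\ell}$. If the first violation for this opening occurs at $t_j$, then $X\ge e^{-\ell}/N$ at that time. By Markov's inequality, this has probability at most $2N^2e^{-3\ell}$. Summing over at most $J^2$ pairs $(k,j)$, the probability of any violation is at most $2N^2J^2e^{-3\ell}\le e^{-\ell}$.

\medskip\noindent\textbf{Conclusion.}
If there is no violation, then $Y\le3\ell(1+T/\tau)$ throughout. Consider $X$ for the event $\{\theta_{t_j}\in A_j\}$. It starts at $\sum_i\mathbb P_{x_i}(\theta_{t_j}\in A_j)$. If there is no violation and a particle lies in $A_j$ at time $t_j$, then at that time
\[
X\ge N^{-1}e^{-3\ell(1+T/\tau)}\ge e^{-4\ell-10T(L\ell)^{2/3}},
\]
because $3\cdot32^{1/3}<10$. Markov's inequality and a sum over $j$ complete the proof.\qed

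\subsection{Proof of Theorem~\ref{th:flat} (Cost of a single fusion)}\label{sec:pf-flat}

In this proof $n=Cd$, and constants depend only on $\kappa$. We use the fact that, under an $a$-strongly log-concave law, a $1$-Lipschitz function is sub-Gaussian with variance proxy $1/a$ \citep{bgl}.

\medskip\noindent\textbf{The subposteriors.}
Let $U_c(\theta)=\sum_{r=1}^du(\theta_r)$, where
\[
u'(x)=(1+\epsilon)x-\epsilon\log\cosh x .
\]
Then $1\le u''\le1+2\epsilon$ and $|u'''|\le\epsilon$, so Assumption~\ref{as:reg} holds for small $\epsilon>0$. Let $X_k$ have a density proportional to $e^{-ku}$. Integration by parts gives $\E u'(X_k)=0$ and $\E X_k^2\le\E[X_ku'(X_k)]=1/k$. Hence
\[
\E X_k=\frac{\epsilon}{1+\epsilon}\,\E\log\cosh X_k .
\]
Since $\log\cosh x\le x^2/2$, we have $\E X_k\le m_\star:=\epsilon/(4(1+\epsilon))$ for all $k\ge2$.

As $\epsilon\to0$, $\E\log\cosh X_1$ converges to $\E\log\cosh Z$, where $Z$ is standard normal. This limit exceeds $1/4$, because $\log\cosh x>x^2/2-x^4/12$ for $x\ne0$. We can therefore fix $\epsilon$ so that $\E X_1=m_\star+2\delta$ with $\delta>0$.

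Let $A=\{y\in\R^d:d^{-1}\sum_ry_r\le m_\star+\delta\}$. By concentration, $f(A)\ge1-e^{-n\delta^2/2}$, which is at least $1-e^{-\ell}$ if $c_1\le\delta^2/2$. Let $\mathbb P$ be the law of the unweighted diffusion started from $f_1\otimes\dots\otimes f_C$. Under $\mathbb P$, the average of the coordinates of $\vartheta$ is the average of $n$ independent copies of $X_1$, plus an independent $\mathcal N(0,T/n)$ variable. Thus
\[
\mathbb P(\vartheta\in A)\le e^{-n\delta^2/(2(1+T))}.
\]

\medskip\noindent\textbf{Truncating the potential.}
Under $\mathbb P$, $\theta_t$ is a linear contraction of $\theta_0$ plus a centred Gaussian vector with covariance at most $TI$. For a suitable $\varrho=B\sqrt{n(1+T)}$, concentration gives $\mathbb P(\|\theta_t\|>\varrho)\le e^{-n}$ for every $t$.

We have $\|\nabla V(\theta)\|\le\kappa^2\|\theta\|+\kappa\sqrt n$. The composition of $V$ with the projection onto the ball of radius $\varrho$ is therefore $L$-Lipschitz, with $L=B'\sqrt{n(1+T)}$. The algorithm run with this truncated potential agrees with the original one until some particle lies outside the ball.

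Apply Proposition~\ref{prop:speed} to the truncated system. Let $A_j$ be the complement of the ball for $j<J$, and let $A_J$ be the union of this complement with $\{\vartheta\in A\}$. Each candidate is used at most $N$ times, and $NN'\le e^{2\ell}$. After averaging over the candidates, the probability that the original system has an output particle in $A$ is at most
\[
e^{-\ell}+e^{6\ell+10T(L\ell)^{2/3}}\Big((J+1)e^{-n}+e^{-n\delta^2/(2(1+T))}\Big).
\]
Finally, $J+1\le e^\ell$, $\ell\le c_1n/(1+T)$ and $T(L\ell)^{2/3}\le(B'c_1)^{2/3}n/(1+T)$. For small enough $c_1$, the second term is at most $e^{-\ell}$.\qed

\end{document}
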